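\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\Pb{\mathbf{P}}
\def\Ex{\mathbf{E}}
\def\RR{\mathbb{R}}
\def\dd{\,{\rm d}}
\def\GG{{\mathscr G}}
\def\KK{{\mathscr K}_\varepsilon}
\def\proof{\noindent{\it Proof. }}
\def\qed{\hfill$\square$\bigskip}

\begin{document}
\title{Hypotheses Testing: Poisson Versus Smooth Self-Exciting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Poisson process is tested against stationary self-exciting processes whose
kernel is an unknown function from a Sobolev ball, may have a long support, and
is separated from zero in an $L_p$ norm. For known intensity we find the
separation rate, its exact constant and the limit of the maximin power. The
constant comes from a sharp Gagliardo--Nirenberg inequality. A single test
attains this power without knowing the smoothness, the norm or the length of
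the support. For unknown intensity we find the separation rate up to
logarithmic factors. It is slower by a power of the length of the support.
\end{abstract}

\section{Introduction}

Let the events $t_i$ of a stationary point process $X$ be recorded on $[0,T]$.
The process is {\sl self-exciting} (Hawkes (1971)) if its intensity is
\begin{equation}\label{int}
\lambda_t=S+\sum_{t_i<t}g(t-t_i),\qquad g\ge0,\quad \int_0^\infty g(t)\dd t<1 .
\end{equation}
The kernel $g=0$ gives the Poisson process. Deciding whether a series of events
is Poisson is a classical problem (Cox and Lewis (1966), Davies (1977)). The
shape of the excitation and the delays at which it acts are seldom known. One
therefore wants to know how small an unknown kernel can be detected, and by
which test.

Dachian and Kutoyants (2006) answered this question when $S=S_*$ is known and
the size of the kernel is measured by its mass, $\int g=r/\sqrt T$. They showed
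that, if long supports are allowed, the {\sl counting test} based on the number
$X_T$ of events is asymptotically maximin. At size $\varepsilon$ its limit
power is
\begin{equation}\label{pow}
\hat\beta(r)=\Pb\bigl\{\zeta>z_\varepsilon-r\sqrt{S_*}\bigr\},\qquad
\zeta\sim{\cal N}(0,1),\quad \Pb\{\zeta>z_\varepsilon\}=\varepsilon .
\end{equation}
They ended by asking for optimal tests against {\sl smooth alternatives},
separated from zero by the $L_2$ norm of a derivative of the kernel. There the
counting test is not uniformly consistent.

Such alternatives are well understood in Gaussian white noise. For $k$ square
integrable derivatives the $L_2$ separation rate is $T^{-2k/(4k+1)}$ and the
optimal test is quadratic (Ermakov (1990), Ingster and Suslina (2003)).
Adaptation to $k$ costs a power of $\ln\ln T$ (Spokoiny (1996)). Inhomogeneous
Poisson alternatives were treated by Ingster and Kutoyants (2007) and by
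Fromont, Laurent and Reynaud-Bouret (2011). The closest work is that of
Sansonnet and Tuleau-Malot (2015). They bound separation rates for the action
of one Poisson process on another through a kernel of fixed support, and leave
self-excitation open. For the model \eqref{int} there are results on kernel
estimation (Reynaud-Bouret and Schbath (2010)), on parametric and
goodness-of-fit tests (Lotz (2024), Kling and Vetter (2024)) and on
semiparametric efficiency (Duverger and Rousseau (2026)). We know of no
result giving even the minimax rate of testing against smooth kernels.

In this work we solve the problem with exact constants. Let the kernel be
supported in $[0,N]$, where $N$ grows as a power of $T$. In the $L_2$ case the
separation rate turns out to be
$$
\bigl(\sqrt{\ln T}/T\bigr)^{2k/(4k+1)},
$$
and $N$ affects only the constant. The optimal test is the counting test,
supplemented by a search for frequently repeated lags that uses none of the
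size. Its maximin power is again \eqref{pow}. The same test is optimal for a
whole family of smoothness classes and norms, so adaptation costs nothing, even
in the constant (Theorem~\ref{T1}). If $S$ is unknown, the rate becomes
$(\sqrt N/T)^{2k/(4k+1)}$ up to logarithms (Theorem~\ref{T2}).

The cause is the positivity of $g$. The counting test limits the mass of an
undetected kernel, so the hardest kernels consist of narrow bumps scattered
sparsely over $[0,N]$. The $L_2$ norm of one bump is then limited by the sparse
detection boundary of Ingster (1997) and Donoho and Jin (2004); see also
Gayraud and Ingster (2012). Two new tools make this precise. Lemma~\ref{L4} is
a localized Gagliardo--Nirenberg inequality with the sharp constant.
Lemma~\ref{L5} bounds the distance from a mixture of self-exciting processes to
a Poisson process, even when the memory is almost as long as the observation
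time.

\section{Preliminaries}

We write $L=\ln T$. Positive constants $C,c$ may change from line to line.
They, and all $o(1)$ terms, are uniform over the kernels considered and over
$S$ in compact subsets of $(0,\infty)$. An event holds {\sl with overwhelming
probability} (w.o.p.) if its complement has probability $O(T^{-a})$ for every
$a$. Polynomially many such events may be intersected. We denote indicators by
$\chi$, the scalar product of $L_2$ by $\langle\cdot,\cdot\rangle$, and put
$$
H_f(t)=\sum_{t_i<t}f(t-t_i).
$$

We use two constructions of the stationary process \eqref{int}. In the first
(Hawkes and Oakes (1974)), immigrants arrive at rate $S$, and each event at
time $s$ has children according to a Poisson process of intensity $g(\cdot-s)$.
The rate of $X$ is $\mu=S/(1-\|g\|_1)$. Let ${\cal C}$ be the cluster generated
by an immigrant at $0$. If $\|g\|_1\le M_0<1$, then
$\Ex\,{\rm e}^{c|{\cal C}|}\le C$. In the second (Br\'emaud and Massouli\'e
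(1996)), $X$ consists of the abscissae of the points of a standard planar
Poisson process that lie below the graph of $\lambda$.

We also use standard martingale facts (Br\'emaud (1981)). For a predictable
process $\varphi$ on a bounded interval,
$$
{\cal E}(\varphi)=\exp\Bigl\{\int\varphi\dd X-\int({\rm e}^\varphi-1)\lambda\dd t\Bigr\}
$$
has mean at most one. The mean equals one if $\varphi$ and
$\int\varphi^2\lambda\dd t$ are bounded. Moreover,
\begin{equation}\label{cheb}
\Pb\Bigl\{\Bigl|\int\varphi\,[{\rm d}X-\lambda\dd t]\Bigr|>a,\
\int\varphi^2\lambda\dd t\le v\Bigr\}\le v/a^2 .
\end{equation}

Finally we recall the Gagliardo--Nirenberg inequality (Nirenberg (1959)). If
$0\le j<k$, $1\le\varrho,q\le\infty$, $j/k\le\vartheta<1$ and
$1/p-j=\vartheta(1/q-k)+(1-\vartheta)/\varrho$, then on the line
\begin{equation}\label{GN}
\|f^{(j)}\|_p\le C\,\|f^{(k)}\|_q^{\vartheta}\,\|f\|_\varrho^{1-\vartheta}.
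\end{equation}
On an interval of length between 1 and 2 this holds after adding
$C\|f\|_\varrho$ to the right side. On such an interval we also have
\begin{equation}\label{sob}
\|f^{(i)}\|_\infty\le C\bigl(\|f\|_1+\|f^{(k)}\|_q\bigr),\qquad 0\le i<k .
\end{equation}

\begin{lemma}\label{L1}
Let $\|g\|_1\le M_0<1$ and let $f$ be bounded and integrable. Then
$\int f\,[{\rm d}X-\mu\dd t]$ has variance at most $C\|f\|_2^2$, and w.o.p.\
its modulus is at most $L^2(\|f\|_2+\|f\|_\infty)$.
\end{lemma}

\proof Put $F_t=\sum_{s\in{\cal C}}f(t+s)$. Then
$|F_t|\le|{\cal C}|\,\|f\|_\infty$ and
$\int F_t^2\dd t\le|{\cal C}|^2\|f\|_2^2$. The variance equals
$S\int\Ex F_t^2\dd t$. The logarithm of the moment generating function at $u$
is $S\int\Ex({\rm e}^{uF_t}-1-uF_t)\dd t$, which is at most $Cu^2\|f\|_2^2$ if
$|u|\,\|f\|_\infty\le c$. Apply Markov's inequality with
$u=\pm c/(\|f\|_2+\|f\|_\infty)$. \qed

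\begin{lemma}\label{L2}
Let $g$ have total variation at most $T^2$, and let
$\|g\|_1+\|g\|_\infty\le\eta$, where $T^{-1}\le\eta\le L^{-3}$. Then w.o.p.
\begin{equation}\label{sand}
S\le\lambda_t\le S+C\eta L^2\qquad\text{for all }|t|\le2T .
\end{equation}
Let $J\subset[-T,2T]$ be an interval. Let $e,f\ge0$ be bounded and supported in
$[0,T]$, with $e$ vanishing outside an interval of length one. Then w.o.p.
\begin{align}
\int_JH_eH_f\dd t&=\bigl(1+O(\eta L^2)\bigr)\,|J|\,
\bigl(S\langle e,f\rangle+S^2\|e\|_1\|f\|_1\bigr)\nonumber\\
&\quad+O\bigl(\sqrt T\,L^5\,\|e\|_\infty\|f\|_1\bigr).\label{gram}
\end{align}
\end{lemma}

\proof The envelope $g^*(u)=\sup\{g(v):|v-u|\le T^{-3}\}$ satisfies
$\|g^*\|_\infty\le\eta$ and $\|g^*\|_1\le\eta+2/T$. Lemma~\ref{L1}, applied to
$g^*(t-\cdot)$ for $t$ in a lattice of step $T^{-3}$, gives \eqref{sand}.

By the second construction, on $[-2T,2T]$ the process $X$ then contains a
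Poisson process of rate $S$ and is contained in one of rate $S+C\eta L^2$. The
integral in \eqref{gram} increases with the configuration. So it suffices to
treat a Poisson process, for which the main term is the expectation.

The integral is a sum over ordered pairs of events $(a,b)$, including $a=b$, of
the terms $\int_Je(t-a)f(t-b)\dd t\le\|e\|_\infty\|f\|_1$. It involves $O(T)$
unit intervals. Empty each of them that contains more than $L^2$ events.
W.o.p.\ nothing is removed, and by the Cauchy--Schwarz inequality the
expectation changes by $o(\|e\|_\infty\|f\|_1)$. Now the terms involving a
given event sum to at most $CL^2\|e\|_\infty\|f\|_1$. Changing the content of
one unit interval therefore changes the integral by at most
$CL^4\|e\|_\infty\|f\|_1$. By the bounded differences inequality (McDiarmid
(1989)), a deviation $\sqrt TL^5\|e\|_\infty\|f\|_1$ has probability at most
$2{\rm e}^{-cL^2}$. \qed

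\section{One-sided smooth alternative}

Fix integers $0\le j<k$ and numbers $R>0$, $1<p<\infty$, $1<q\le\infty$ such
that
\begin{equation}\label{cond}
j\,(1-1/q)<k\,(1-1/p),\qquad (j+1)\,p<(k+1)\,q .
\end{equation}
These conditions hold for all $j<k$ if $p=q$. They also hold for $j=0$ and all
$p\le q$, which includes the H\"older classes $q=\infty$. With norms taken on
$(0,\infty)$, let
\begin{align*}
\GG(\rho)=\bigl\{g\in W^{k,q}(0,\infty):\ &g\ge0,\quad g=0\text{ on }(N,\infty),
\quad\|g\|_1<1,\\
&\|g^{(k)}\|_q\le R,\quad\|g^{(j)}\|_p\ge\rho\bigr\}.
\end{align*}
Some upper bound on smoothness is needed. Without it a narrow bump could have
any value of $\|g^{(j)}\|_p$ and arbitrarily small mass, and no test would
detect it.

In this section $S=S_*$ is known, and $N=N_T$ satisfies
$$
N=o(T),\qquad \ln N/\ln T\longrightarrow\gamma\in(0,1].
$$
Introduce the exponents $\sigma=(2k+1-1/q)^{-1}<1/2$ and
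$$
\alpha_3=\sigma\,(2j+1-1/p),\qquad\alpha_1=1/p-\alpha_3/q,\qquad
\alpha_2=2\,(k\alpha_3-j).
$$
They are positive by \eqref{cond}, and $\alpha_1+\alpha_2+\alpha_3=1$. Let
\begin{equation}\label{Cstar}
C_*=\sup_\psi\ \frac{\|\psi^{(j)}\|_p}
{\|\psi\|_1^{\alpha_1}\,\|\psi\|_2^{\alpha_2}\,\|\psi^{(k)}\|_q^{\alpha_3}},
\end{equation}
where $\psi$ runs over the nonzero nonnegative functions in $C_c^\infty(\RR)$.
The quotient is unchanged when $\psi$ is dilated or multiplied by a constant.
The supremum is finite by \eqref{GN} with $\vartheta=\alpha_3$ and H\"older's
inequality. By mollification, $C_*$ also bounds the quotient for nonnegative
compactly supported $\psi\in W^{k,q}(\RR)$. Put
$$
\varkappa=\sqrt{\min(\gamma,\sigma)},\qquad
\tau=\sqrt{2\gamma+2\varkappa^2}-\varkappa,
$$
\begin{equation}\label{rho}
\rho_T(r)=C_*\,\Bigl(\frac r{\sqrt T}\Bigr)^{\alpha_1}
\Bigl(\tau\sqrt{\frac{\ln T}T}\Bigr)^{\alpha_2}R^{\alpha_3}.
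\end{equation}
The number $\tau\sqrt{\ln T}$ is the Ingster--Donoho--Jin boundary for
$T^{\sigma/2}$ nonzero means among $T^{\gamma+\sigma}$ Gaussian observations.
Our problem is
\begin{eqnarray*}
&&{\mathscr H}_0:\qquad g=0,\\
&&{\mathscr H}_1:\qquad g\in\GG(\rho_T(r)),\quad r>0 .
\end{eqnarray*}
Let $\KK$ be the class of tests $\phi_T$ with $\Ex_0\phi_T\to\varepsilon$,
where $0<\varepsilon<1$, and let
$$
B_T(r,\phi_T)=\inf_{g\in\GG(\rho_T(r))}\Ex_g\,\phi_T .
$$

\noindent{\bf Definition 1.} A test $\phi_T^*\in\KK$ is {\sl asymptotically
uniformly maximin} if for all $\phi_T\in\KK$ and $r_0>0$
$$
\liminf_{T\to\infty}\ \inf_{0<r\le r_0}
\bigl[B_T(r,\phi_T^*)-B_T(r,\phi_T)\bigr]\ge0 .
$$

We now construct the test. Let $\ell=\lceil\ln L\rceil$. A {\sl range} $D$ and
a {\sl scale} $h$ are integer powers of 2 with $2\le D\le T/4$ and
$T^{-1/2}\le h\le L^{-2}$. Given $D$ and $h$, we divide the lags $(0,D]$ as
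follows.
\begin{itemize}
\item The {\sl cells} are the intervals $(ih,(i+1)h]$.
\item Each cell is cut into $\ell^6$ {\sl bins} of length $w=h/\ell^6$. For a
bin $b$ we put $e_b=w^{-1/2}\chi_b$.
\item A {\sl window} is a union of $\ell$ consecutive cells. It has $K=\ell^7$
bins.
\item A {\sl grid} is the family of windows whose first cell has a given index
modulo $\ell$. The windows of a grid are disjoint.
\end{itemize}
On the time intervals $J_1=(D,T-T/L]$ and $J_2=(T-T/L,T]$ we compute the score
statistics
$$
\Delta_i(e)=\frac1{S_*\sqrt{|J_i|}}\int_{J_i}H_e(t)\,[{\rm d}X_t-S_*\dd t],
\qquad i=1,2 .
$$
For a window $I$ let $Q(I)=\bigl(\sum_{b\subset I}\Delta_1(e_b)^2\bigr)^{1/2}$.
Given a grid and an integer $1\le y\le3\sqrt L$, call a window of the grid
{\sl selected} if $Q(I)>y$. Let ${\cal B}$ be the set of bins of the selected
windows and $\nu$ their number.

The test $\hat\phi_T$ rejects ${\mathscr H}_0$ if at least one of the
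following occurs:
\begin{itemize}
\item[(i)] $X_T-S_*T>z_\varepsilon\sqrt{S_*T}$;
\item[(ii)] $Q(I)>3\sqrt L$ for some range, scale and window;
\item[(iii)] for some range, scale, grid and $y$ we have $1\le\nu\le1/h$ and
$$
\sum_{b\in{\cal B}}\Delta_2(e_b)>L^5\sqrt\nu .
$$
\end{itemize}
In (iii) suspicious lags are chosen on $J_1$ and checked on $J_2$, as in data
splitting (Cox (1975)). The test does not depend on $j,k,p,q,R$ or $N$.

\begin{theorem}\label{T1}
The test $\hat\phi_T$ belongs to $\KK$ and is asymptotically uniformly maximin.
For every $r>0$ and every $\phi_T\in\KK$,
$$
\limsup_{T\to\infty}B_T(r,\phi_T)\le\lim_{T\to\infty}B_T(r,\hat\phi_T)
=\Pb\bigl\{\zeta>z_\varepsilon-r\sqrt{S_*}\bigr\}.
$$
\end{theorem}

\proof We find in turn the size of $\hat\phi_T$, its power, and a bound on the
power of all tests.

\subsection{Size of the test}

By \eqref{sob} and scaling, every $g\in\GG(0)$ has total variation at most $CN$
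and satisfies
\begin{equation}\label{sup}
\|g\|_\infty\le C\bigl(\|g\|_1/s+R\,s^{k-1/q}\bigr)\qquad\text{for all }s>0 .
\end{equation}
In this subsection $g\in\GG(0)$ and $\|g\|_1\le r/\sqrt T$; the case $g=0$ is
included. By \eqref{sup}, Lemma~\ref{L2} applies with $\eta=T^{-c}$. Define
$\Delta_i^0$ and $Q^0$ like $\Delta_i$ and $Q$, with
${\rm d}X_t-\lambda_t\dd t$ in place of ${\rm d}X_t-S_*\dd t$.

Lemmas \ref{L1} and \ref{L2} give an event $G$ of overwhelming probability
with the following properties. The bound \eqref{sand} holds, and each unit
interval of $[0,T]$ contains at most $CL^2$ events. For $i=1,2$ and all bins
$b,b'$ of a common range and scale,
\begin{equation}\label{bb}
\frac1{S_*|J_i|}\int_{J_i}H_{e_b}H_{e_{b'}}\dd t
=\bigl(1+O(T^{-c})\bigr)\chi_{\{b=b'\}}+O\bigl(w+L^6T^{-1/2}\bigr),
\end{equation}
\begin{align}
0\le\Delta_i(e_b)-\Delta_i^0(e_b)
&=\frac1{S_*\sqrt{|J_i|}}\int_{J_i}H_{e_b}H_g\dd t\nonumber\\
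&=(1+o(1))\sqrt{|J_i|}\,\langle e_b,g\rangle+O\bigl(\sqrt w+T^{-1/5}\bigr).
\label{drift}
\end{align}

\begin{lemma}\label{L3}
Let $e$ be a linear combination of the $e_b$ from at most two windows of one
grid, with $\|e\|_2\le3\sqrt L$. Then, uniformly in $e$,
$$
\Ex_g\bigl[\chi_G\exp\Delta_1^0(e)\bigr]=(1+o(1))\exp\bigl(\|e\|_2^2/2\bigr).
$$
\end{lemma}

\proof Put $\varphi=\chi_{J_1}H_e/(S_*\sqrt{|J_1|})$. On $G$ we have
$|\varphi|\le CL^3(Tw)^{-1/2}\le T^{-1/5}$. Since $LKw\le\ell/L\to0$,
\eqref{sand} and \eqref{bb} give $\int\varphi^2\lambda\dd t=\|e\|_2^2+o(1)$.
Hence on $G$
$$
{\cal E}(\varphi)=\exp\bigl\{\Delta_1^0(e)-\|e\|_2^2/2+o(1)\bigr\}.
$$
Replace $\varphi$ by zero when $|\varphi|>T^{-1/5}$, and also after
$\int\varphi^2\lambda\dd t$ has reached $10L$. This changes nothing on $G$. Now
$\Ex\,{\cal E}(\varphi)=1$, and the identity
${\cal E}(\varphi)^2={\cal E}(2\varphi)\exp\int({\rm e}^\varphi-1)^2\lambda\dd t$
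gives $\Ex\,{\cal E}(\varphi)^2\le T^C$. By the Cauchy--Schwarz inequality the
complement of $G$ contributes $o(1)$ to $\Ex\,{\cal E}(\varphi)$. \qed

The unit sphere of $\RR^K$ has a $1/\ell$-net with at most
$(3\ell)^K=T^{o(1)}$ points. Applying Lemma~\ref{L3} and Markov's inequality in
each of these directions, we get
\begin{equation}\label{tail}
\Pb_g\{G,\ Q^0(I)>y\}\le T^{o(1)}\,{\rm e}^{-y^2/2},\qquad0\le y\le3\sqrt L .
\end{equation}
The set ${\cal B}$ is known at the beginning of $J_2$. If $\nu\le1/h$, then by
\eqref{bb} the predictable variation of $\sum_{b\in{\cal B}}\Delta_2^0(e_b)$ is
at most $C\nu L^6$ on $G$. Dividing by $\sqrt\nu$ and using \eqref{cheb}, we
obtain
\begin{equation}\label{val}
\Pb_g\Bigl\{G,\ 1\le\nu\le1/h,\
\Bigl|\sum_{b\in{\cal B}}\Delta_2^0(e_b)\Bigr|>L^5\sqrt\nu\Bigr\}\le CL^{-4}.
\end{equation}

Under ${\mathscr H}_0$ we have $\Delta_i=\Delta_i^0$. There are $O(T^{3/2})$
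choices in (ii) and $O(\ell L^{5/2})$ choices in (iii). By \eqref{tail} and
\eqref{val} both events have probability $o(1)$. The probability of (i) tends
to $\varepsilon$, so $\hat\phi_T\in\KK$.

\subsection{Power of the test}

The next lemma shows that the $L_2$ norm in \eqref{Cstar} may be replaced by a
bound on local norms, and that this bound may fail on a few windows. In it the
cells, bins, windows and grids extend over the whole half-line.

\begin{lemma}\label{L4}
For $M,E>0$ put
\begin{equation}\label{hm}
h_*=\bigl[(E/R)\,(M/E)^{1/q}\bigr]^{2\sigma},\qquad m=M/(E\sqrt{h_*}),
\end{equation}
and take cells of length $h\in[h_*,2h_*)$. Let $g\in\GG(0)$ have
$\|g\|_1\le M$, and let its integral over every cell be at most $C_0E\sqrt h$,
where $C_0$ is fixed. Then
\begin{equation}\label{loc}
\|g^{(j)}\|_p\le C\,M^{\alpha_1}E^{\alpha_2}R^{\alpha_3}.
\end{equation}
Suppose further that $\ell\to\infty$, $m/\ell\to\infty$, and that in each grid
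at most $m/\ell^2$ windows $I$ satisfy
$\sum_{b\subset I}\langle e_b,g\rangle^2>E^2$. Then \eqref{loc} holds with
$C=C_*+o(1)$.
\end{lemma}

\proof Put $f(t)=\sqrt{h_*}\,g(h_*t)/E$ and rescale the cells accordingly.
Their length is now between 1 and 2, and
$$
\|f\|_1\le m,\qquad\|f^{(k)}\|_q\le m^{1/q}.
$$
By the invariance of the quotient \eqref{Cstar} and the identity
$\alpha_1+\alpha_3/q=1/p$, the bound \eqref{loc} is equivalent to
$\|f^{(j)}\|_p\le Cm^{1/p}$.

Let $m_i$ and $d_i$ be the $L_1$ norm of $f$ and the $L_q$ norm of $f^{(k)}$ on
the $i$-th cell. By assumption $m_i\le\sqrt2\,C_0$. Put
$$
\vartheta=\frac{j+1-1/p}{k+1-1/q},\qquad\delta=\frac{p\vartheta}q .
$$
Conditions \eqref{cond} give $j/k<\vartheta<1$, $\delta<1$ and
$p(1-\vartheta)\ge1-\delta$. By \eqref{GN} on a cell, with $\varrho=1$, the
integral of $|f^{(j)}|^p$ over the $i$-th cell is at most
$$
C\bigl(m_i^p+m_i^{p(1-\vartheta)}d_i^{p\vartheta}\bigr)\le
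C\bigl(m_i+m_i^{1-\delta}d_i^{p\vartheta}\bigr).
$$
H\"older's inequality now gives, for every union $V$ of cells,
\begin{equation}\label{small}
\int_V|f^{(j)}|^p\le C\,m\,\Bigl(\frac1m\int_Vf\Bigr)^{1-\delta}.
\end{equation}
Taking $V=(0,\infty)$ proves the first assertion.

Call the first and last $\lceil\sqrt\ell\,\rceil$ cells of a window its
{\sl margins}. A cell lies in a margin for at most $2\lceil\sqrt\ell\,\rceil$
of the $\ell$ grids. So we can fix a grid whose margins carry mass $o(m)$. We
discard the cells preceding its first window, the at most $m/\ell^2$
exceptional windows of the statement, and the windows on which the $L_q$ norm
of $f^{(k)}$ exceeds $\ell^2$. There are at most $m/\ell^2$ windows of the last
kind. In all we discard at most $\ell+2m/\ell=o(m)$ cells, each of bounded
mass. By \eqref{small}, these cells and the margins contribute $o(m)$ to
$\|f^{(j)}\|_p^p$.

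Let $I$ be a remaining window and $\bar f$ the function obtained by averaging
$f$ over each bin. Then $\int_I\bar f^2\le1$. By \eqref{sob},
$\sup_If\le C\ell^2$ and $\int_I|f'|\le C\ell^3$. The bins have length at most
$2\ell^{-6}$, so
$$
\int_If^2=\int_I\bar f^2+\int_I(f-\bar f)^2
\le1+2\ell^{-6}\,\sup_If\int_I|f'|\le1+C/\ell .
$$
Choose a smooth cutoff with values in $[0,1]$ and compact support in $I$,
equal to one between the margins, whose derivatives of orders $1,\dots,k$ are
$O(\ell^{-1/2})$. Let $f_I$ be its product with $f$. By Leibniz's rule and
\eqref{sob}, the $L_q$ norm of $f_I^{(k)}$ on the $i$-th cell is at most
$d_i+C\ell^{-1/2}(m_i+d_i)$. The sequence $(d_i)$ has $l_q$ norm at most
$m^{1/q}$, and $(m_i)$ has $l_q$ norm at most $Cm^{1/q}$. Hence the sequence
$(\|f_I^{(k)}\|_q)_I$ has $l_q$ norm at most $(1+o(1))m^{1/q}$.

We apply \eqref{Cstar} to each $f_I$, and then H\"older's inequality with
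$p\alpha_1+p\alpha_3/q=1$:
$$
\sum_I\|f_I^{(j)}\|_p^p\le(C_*^p+o(1))\sum_I\|f_I\|_1^{p\alpha_1}
\|f_I^{(k)}\|_q^{p\alpha_3}\le(C_*^p+o(1))\,m .
$$
Since $f=f_I$ between the margins of $I$, the lemma follows. \qed

Now let $g\in\GG(\rho_T(r))$ and fix $r'\in(0,r)$.

Suppose first that $\|g\|_1\ge r'/\sqrt T$. The number of immigrants in $[0,T]$
is Poisson with mean $S_*T$. The number of children of immigrants that fall in
$[0,T]$ has mean $S_*T\|g\|_1$ and variance at most twice this mean. So it is
at least $(1-o(1))S_*r'\sqrt T$ with probability tending to one. Thus (i) has
probability at least $\hat\beta(r')-o(1)$.

Suppose next that $\|g\|_1<r'/\sqrt T$. We show that (ii) or (iii) occurs with
probability tending to one. Choose $\tau'\in(\tau,\tau+\varkappa)$ with
$r'^{\alpha_1}\tau'^{\alpha_2}<r^{\alpha_1}\tau^{\alpha_2}$. In \eqref{hm} take
$M=r'/\sqrt T$ and $E=\tau'\sqrt{L/T}$, so that
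$$
h_*=T^{-\sigma+o(1)},\qquad m=T^{\sigma/2+o(1)}.
$$
We use the scale $h\in[h_*,2h_*)$ and the range $D\in[2N,4N)$. Then
$|J_1|\sim T$, and all windows meeting $[0,N]$ lie in $(0,D]$. Put
$$
a(I)=\Bigl(T\sum_{b\subset I}\langle e_b,g\rangle^2\Bigr)^{1/2}.
$$

If $a(I)>4\sqrt L$ for some window, then \eqref{drift} and \eqref{tail} show
that (ii) occurs with probability tending to one. Otherwise the condition of
Lemma~\ref{L4} on cells holds with $C_0=4/\tau'$. By the choice of $\tau'$, the
bound \eqref{loc} with $C=C_*+o(1)$ contradicts $g\in\GG(\rho_T(r))$.
Therefore some grid contains more than $m/\ell^2=T^{\sigma/2+o(1)}$
{\sl heavy} windows, that is, windows with $a(I)>\tau'\sqrt L$.

Take this grid and $y=\lceil(\tau+\varkappa)\sqrt L\,\rceil$. Let $\nu_0$ and
$\nu_1$ be the numbers of selected windows with $a(I)\le1$ and $a(I)>1$
respectively. Then $\nu=K(\nu_0+\nu_1)$.

We first bound $\nu_1$ from below. Fix $u,u'$ with
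$\tau+\varkappa-\tau'<u<u'<\varkappa$. For a heavy window let $v_I$ be the unit
vector proportional to $\sum_{b\subset I}\langle e_b,g\rangle e_b$, and let
$Z_I=\Delta_1^0(v_I)$. By \eqref{drift}, on $G$
$$
Q(I)\ge\Delta_1(v_I)\ge Z_I+(\tau'-o(1))\sqrt L .
$$
Hence $I$ is selected whenever the variable
$$
W_I=\chi_G\ \chi_{\{|Z_I-u\sqrt L|\le L^{1/4}\}}\,
\exp\bigl\{u\sqrt L\,Z_I-u^2L/2\bigr\}
$$
is positive. Apply Lemma~\ref{L3} to $u\sqrt L\,v_I$ and to
$(u\sqrt L\pm1)v_I$. It shows that without the second indicator $W_I$ has mean
$1+o(1)$, and that this indicator removes at most $C\exp(-L^{1/4})$ from the
mean. For $I\ne I'$ the same lemma gives $\Ex\,W_IW_{I'}\le1+o(1)$. Finally,
$W_I\le T^{u^2/2+o(1)}$.

It follows that the average of $W_I$ over any group of
$\lceil T^{u'^2/2}\rceil$ heavy windows has mean $1+o(1)$ and variance $o(1)$.
So the group contains a selected window with probability $1-o(1)$. Split the
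heavy windows into such groups, omitting a remainder. By Markov's inequality at
least half of the groups contain a selected window with probability tending to
one, and then
\begin{equation}\label{n1}
\nu_1\ge T^{(\sigma-u'^2)/2-o(1)}.
\end{equation}

Next we bound $\nu_0$ and $\nu_1$ from above. On $G$, a window with $a(I)\le1$
can be selected only if $Q^0(I)>y-2$. There are at most
$T^{\gamma+\sigma+o(1)}$ windows, and $(\tau+\varkappa)^2/2=\gamma+\varkappa^2$.
By \eqref{tail} and Markov's inequality, with probability tending to one
\begin{equation}\label{n0}
\nu_0\le T^{\sigma-\varkappa^2+o(1)}.
\end{equation}
Since $g\ge0$, a window with $a(I)>1$ satisfies
\begin{equation}\label{l1}
w^{-1/2}\int_Ig=\sum_{b\subset I}\langle e_b,g\rangle>T^{-1/2}.
\end{equation}
Hence $\nu_1\le r'/\sqrt w=T^{\sigma/2+o(1)}$.

These bounds give $1\le\nu\le1/h$. Since $u'^2<\varkappa^2\le\sigma$, the
bounds \eqref{n1} and \eqref{n0} also give $\nu_1\ge T^c\sqrt\nu$. By
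\eqref{drift}, \eqref{l1} and \eqref{val}, with probability tending to one
$$
\sum_{b\in{\cal B}}\Delta_2(e_b)\ge\frac{\nu_1}{2\sqrt L}-L^5\sqrt\nu>L^5\sqrt\nu ,
$$
so (iii) occurs. All estimates are uniform in $g$. Letting $r'\uparrow r$, we
obtain
\begin{equation}\label{up}
\liminf_{T\to\infty}B_T(r,\hat\phi_T)\ge\hat\beta(r).
\end{equation}
This holds for $r=0$ as well, because $X$ contains its immigrants.

\subsection{Least favorable alternatives}

We may assume $N\le T/L^3$. Indeed, replacing $N$ by $\min(N,T/L^3)$ reduces
the alternative and preserves $\gamma$.

Fix a nonzero $\psi\ge0$ in $C_c^\infty(0,1)$. For positive numbers $A,h,m$ put
$n=\lfloor N/h\rfloor$ and
$$
\psi_x(t)=A\,\psi(t/h-x),\quad x=0,\dots,n-1,\qquad
\theta^2=T\|\psi_x\|_2^2,\quad M=m\|\psi_x\|_1 .
$$
Let $\xi=(\xi_x)$ have the law of independent Bernoulli variables with mean
$\varpi=m/n$, conditioned on $\sum\xi_x\le2m$. Put $g_\xi=\sum\xi_x\psi_x$.
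Take $\mu$ in a compact subset of $(0,\infty)$ and choose one of the two rules
$$
S_\xi=\mu\,(1-M)\qquad\text{or}\qquad S_\xi=\mu\,(1-\|g_\xi\|_1).
$$
Put $b_\xi=S_\xi-\mu(1-\|g_\xi\|_1)$. Given $\xi$, let $X$ be the stationary
process \eqref{int} with parameters $S_\xi,g_\xi$. Denote by $\bar\Pb$ the
unconditional law of $X$ on $[0,T]$, by $\Pi_\mu$ the Poisson law of rate
$\mu$, and by ${\rm KL}$ the Kullback--Leibler divergence.

\begin{lemma}\label{L5}
Let $1\le N\le T/L^3$, $T^{-1}\le h\le T^{-c}$, $1\le m\le\min(n/2,T)$ and
$A+M\le CL^{-4}$. Then for every fixed $s\in(0,1]$
$$
{\rm KL}(\bar\Pb\,|\,\Pi_\mu)\le CT\,\Ex\,b_\xi^2+
C\theta^2L^6\,m\,\varpi^s\,{\rm e}^{(1+o(1))s(1+s)\theta^2/2}+o(1).
$$
\end{lemma}

\proof We write the divergence through a filter, as Duncan (1970) did for
Gaussian noise. We then bound the filter by the final posterior mean of $\xi$,
and estimate this mean one coordinate at a time.

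\medskip\noindent{\sl Step 1.} Let ${\mathfrak F}_t$ be generated by $X$ on
$[0,t)$. The intensity of $X$ in this filtration is
$\bar\lambda_t=\Ex(\lambda_t|{\mathfrak F}_t)$. The likelihood ratio formula
gives
$$
{\rm KL}(\bar\Pb\,|\,\Pi_\mu)=\Ex\int_0^T\Bigl(\bar\lambda_t\ln\frac{\bar\lambda_t}\mu
-\bar\lambda_t+\mu\Bigr)\dd t\le\frac1\mu\int_0^T\Ex(\bar\lambda_t-\mu)^2\dd t .
$$
By stationarity, $\bar\lambda_t$ has the law of the conditional mean of
$\lambda_0$ given $X$ on $[-t,0)$. By Jensen's inequality the last integrand is
therefore nondecreasing in $t$. So we may replace $[0,T]$ by $[N,T']$, where
$T'=T+N$.

For $t\ge N$ the variables $Y_x(t)=\int\psi_x(t-v)\,[{\rm d}X_v-\mu\dd v]$ are
${\mathfrak F}_t$-measurable, and $\lambda_t-\mu=b_\xi+\xi\cdot Y(t)$.
Introduce the martingale $\pi_t=\Ex(\xi|{\mathfrak F}_t)$ with values in
$\RR^n$. Then
\begin{equation}\label{KL1}
{\rm KL}(\bar\Pb\,|\,\Pi_\mu)\le CT\,\Ex\,b_\xi^2+
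C\,\Ex\int_N^{T'}\bigl(\pi_t\cdot Y(t)\bigr)^2\dd t .
\end{equation}

\noindent{\sl Step 2.} Given $\xi$, the rate of $X$ is
$\mu_\xi=\mu+b_\xi/(1-\|g_\xi\|_1)$. Define $Y^0$ like $Y$, with $\mu_\xi$ in
place of $\mu$. The coordinates of $\pi_t$ are nonnegative with sum at most
$2m$, so $|\pi_t\cdot(Y(t)-Y^0(t))|\le CM|b_\xi|$. Hence \eqref{KL1} also holds
with $Y^0$ in place of $Y$.

Let $F(\omega)=\int_0^{T'}{\rm e}^{{\rm i}\omega t}[{\rm d}X_t-\mu_\xi\dd t]$.
Apply Lemma~\ref{L1}, given $\xi$, at frequencies spaced $T^{-2}$ apart. W.o.p.\
$X_{T'}\le CT$, and then $|F|\le CT$ and $|F'|\le CT^2$. So on an event $G_1$
of overwhelming probability we also have $|F(\omega)|\le C\sqrt TL^2$ for all
$|\omega|\le T^2$.

For $z\in\RR^n$ the function $f=\sum z_x\psi_x$ satisfies
$\|f\|_2^2=\theta^2|z|^2/T$ and $\|f'\|_2\le CT\|f\|_2$. By Plancherel's
formula, on $G_1$ and for all $z$ simultaneously,
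\begin{equation}\label{op}
\int_N^{T'}\bigl(z\cdot Y^0(t)\bigr)^2\dd t\le
CTL^4\|f\|_2^2+CT^{-2}\|f'\|_2^2\le C\theta^2L^4|z|^2 .
\end{equation}

To pass from a constant vector $z$ to the process $\pi_t$ we use the dyadic
decomposition of Rademacher and Menshov. Cut $[N,T']$ into $2^d$ equal
intervals, and let $t(d)$ be the left end of the one containing $t$. With
$d_*=\lceil5\log_2T\rceil$,
$$
\pi_t=\pi_N+\sum_{d=1}^{d_*}\bigl(\pi_{t(d)}-\pi_{t(d-1)}\bigr)
+\bigl(\pi_t-\pi_{t(d_*)}\bigr).
$$
On an interval of level $d$, the $d$-th summand is a constant random vector.
It is either zero or the increment of $\pi$ over the preceding interval of that
level. Apply \eqref{op} on each interval and use the orthogonality of
martingale increments. This gives
$$
\Ex\,\chi_{G_1}\int_N^{T'}\bigl((\pi_{t(d)}-\pi_{t(d-1)})\cdot Y^0(t)\bigr)^2\dd t
\le C\theta^2L^4\,\Ex|\pi_{T'}|^2 ,
$$
and the same bound for the term $\pi_N$.

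We always have $\sum_x|Y_x^0(t)|\le C(X_{T'}+T)$ on $[N,T']$. So the last term
of the decomposition contributes at most
$CT^2\cdot2^{-d_*}T\,\Ex|\pi_{T'}|^2=O(1/T)$ on $G_1$, because
$|\pi_{T'}|^2\le2m\le2T$. The same bound on $Y^0$ shows that the complement of
$G_1$ contributes $o(1)$ to \eqref{KL1}. Combining the $d_*+2$ terms by the
Cauchy--Schwarz inequality, we get
\begin{equation}\label{KL2}
{\rm KL}(\bar\Pb\,|\,\Pi_\mu)\le CT\,\Ex\,b_\xi^2+C\theta^2L^6\,\Ex|\pi_{T'}|^2+o(1).
\end{equation}

\noindent{\sl Step 3.} Fix $x$. Revealing all coordinates of $\xi$ except
$\xi_x$ can only increase the second moment of the posterior mean of $\xi_x$.
Given these coordinates, either $\xi_x$ is forced to be zero, or it is
Bernoulli with mean $\varpi$. In the latter case let $P^0,P^1$ be the laws of
$X$ on $[0,T']$ for $\xi_x=0,1$. The second moment then equals
\begin{equation}\label{two}
\int\frac{(\varpi\dd P^1)^2}{\varpi\dd P^1+(1-\varpi)\dd P^0}.
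\end{equation}

Remove the clusters whose immigrant arrives before time $-NL^2$. A cluster
started at $-v$ can reach $[0,T']$ only if it has at least $v/N$ events. So the
removal changes $P^0$ and $P^1$ by at most $CT{\rm e}^{-cL^2}$ in total
variation. The function $a^2/(a+b)$ has partial derivatives bounded by one.
Hence \eqref{two} changes by an amount of the same order, which is negligible
even after summing over the $n\le T^2$ values of $x$.

Observing the new process on the whole interval $J=[-NL^2,T']$ can only
increase \eqref{two}. Note that $|J|\sim T$. Keep the notation $P^0,P^1$ for
the two laws on $J$. Their intensities $\lambda^0,\lambda^1$ are given by
\eqref{int} with empty past. Put $\Lambda={\rm d}P^1/{\rm d}P^0$. For any event
$G_2$, the quantity \eqref{two} is at most
$$
\varpi\,\Ex^1\min(1,2\varpi\Lambda)\le
2\varpi^{1+s}\,\Ex^1\bigl[\Lambda^s\chi_{G_2}\bigr]+1-P^1(G_2).
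$$
With $u=\lambda^1/\lambda^0-1$, and with ${\cal E}$ taken relative to the
intensity $\lambda^1$,
$$
\Lambda^s={\cal E}\bigl(s\ln(1+u)\bigr)\,
\exp\int_J\bigl[(1+u)^{1+s}-1-(1+s)u\bigr]\lambda^0\dd t .
$$
The difference $\lambda^1-\lambda^0$ is $H_{\psi_x}$ or
$H_{\psi_x}-\mu\|\psi_x\|_1$, and $\lambda^0\ge\mu(1-2M)$. In particular
$u\ge-o(1)$. Since $s\le1$, Taylor's formula bounds the square bracket by
$(1+o(1))s(1+s)u^2/2$.

Our process is contained in the stationary one, to which \eqref{gram} applies
with $e=f=\psi_x$. We have $\|\psi_x\|_1^2\le h\|\psi_x\|_2^2$ and
$\|\psi_x\|_\infty\|\psi_x\|_1\le C\|\psi_x\|_2^2$. So w.o.p.\ under $P^1$
$$
\int_Ju^2\lambda^0\dd t\le\frac1{\mu(1-2M)}
\int_J\bigl(H_{\psi_x}^2+\mu^2\|\psi_x\|_1^2\bigr)\dd t\le(1+o(1))\,\theta^2 .
$$
Take this event for $G_2$, use $\Ex^1{\cal E}\le1$, and sum over $x$. We obtain
$$
\Ex|\pi_{T'}|^2\le2m\,\varpi^s\,{\rm e}^{(1+o(1))s(1+s)\theta^2/2}+O(T^{-a})
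$$
for every $a$. Together with \eqref{KL2} this proves the lemma. \qed

Fix $r'>r$. Choose $0<\tau'<\tau$, $R'<R$ and $\psi$, with quotient $C'$ in
\eqref{Cstar}, such that
$$
C'\,r'^{\alpha_1}\tau'^{\alpha_2}R'^{\alpha_3}>
C_*\,r^{\alpha_1}\tau^{\alpha_2}R^{\alpha_3}.
$$
Put $M=r'/\sqrt T$ and $E=\tau'\sqrt{L/T}$, and determine $A,h,m$ from
\begin{equation}\label{Ahm}
m\|\psi_x\|_1=M,\qquad\|\psi_x\|_2=E,\qquad m^{1/q}\|\psi_x^{(k)}\|_q=R'.
\end{equation}
Up to constant factors, $h$ and $m$ are given by \eqref{hm}, and $A$ equals
$E/\sqrt h$. Thus
$$
h=T^{-\sigma+o(1)},\quad m=T^{\sigma/2+o(1)},\quad
\varpi=T^{-\gamma-\sigma/2+o(1)},\quad A\le T^{-c}.
$$
With probability tending to one, $\sum\xi_x=(1+o(1))m$. The bumps have disjoint
supports, so in this case $\|g_\xi^{(k)}\|_q=(1+o(1))R'$ and
\begin{equation}\label{norm}
\|g_\xi^{(j)}\|_p=(1+o(1))\,m^{1/p}\|\psi_x^{(j)}\|_p
=(C'+o(1))\,M^{\alpha_1}E^{\alpha_2}R'^{\alpha_3}.
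\end{equation}
Hence $g_\xi\in\GG(\rho_T(r))$ with probability tending to one.

Use the first rule with $\mu=S_*/(1-M)$, so that $S_\xi=S_*$. Then
$b_\xi=\mu(\|g_\xi\|_1-M)$ and $T\,\Ex\,b_\xi^2\le CTM^2/m\to0$. Take
$s=\varkappa/\tau\le1$. We have
$$
\frac\sigma2-s\Bigl(\gamma+\frac\sigma2\Bigr)+\frac{s(1+s)\tau^2}2=0 .
$$
Indeed, if $\gamma\le\sigma$, then $s=1$ and $\tau^2=\gamma$. If
$\gamma>\sigma$, then $s\tau=\sqrt\sigma$ and
$2\gamma+\sigma=\tau^2+2\tau\sqrt\sigma$. Since $\theta^2=\tau'^2L$ and
$\tau'<\tau$, the middle term in Lemma~\ref{L5} is $O(T^{-c})$. By Pinsker's
inequality the total variation distance between $\bar\Pb$ and $\Pi_\mu$ tends
to zero.

Under ${\mathscr H}_0$ the logarithm of ${\rm d}\Pi_\mu/{\rm d}\Pi_{S_*}$ is
asymptotically normal with mean $-r'^2S_*/2$ and variance $r'^2S_*$. The
Neyman--Pearson lemma therefore gives, for every $\phi_T\in\KK$,
$$
B_T(r,\phi_T)\le\int\phi_T\dd\bar\Pb+o(1)=\int\phi_T\dd\Pi_\mu+o(1)
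\le\hat\beta(r')+o(1).
$$
Letting $r'\downarrow r$ and recalling \eqref{up}, we get the limits stated in
the theorem. Finally, $B_T(r,\phi_T)$ is nondecreasing in $r$ and $\hat\beta$ is
continuous. Applying the two bounds at the points of a fine partition of
$[0,r_0]$ gives the uniformity required in Definition~1. \qed

\noindent{\it Example 1.} Let $p=q=2$. Then the alternative is separated from
zero by $\int g^{(j)}(t)^2\dd t$, as in the question of Dachian and Kutoyants,
and
$$
\rho_T(r)=C_*\,R^{\frac{4j+1}{4k+1}}
\Bigl(\frac{r\,\tau\sqrt{\ln T}}T\Bigr)^{\frac{2(k-j)}{4k+1}}.
$$
For $j=0$ and $k=1$, the bound \eqref{Cstar} is the Nash inequality
$\|\psi\|_2^6\le C_*^{10}\|\psi\|_1^4\|\psi'\|_2^2$. Its best constant is
$C_*^{10}=27/(16\pi^2)$, attained by $1+\cos t$ on $[-\pi,\pi]$ (Carlen and
Loss (1993)). If moreover $\gamma=1$, then $\tau=(\sqrt{14}-\sqrt2)/\sqrt5$.

\bigskip
\noindent{\it Remark 1.} The counting test alone loses a power of $T$. Let
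$p=q=2$ and $j=0$. A single bump with $\|g^{(k)}\|_2=R$ and mass
$1/(L\sqrt T)$ has $\|g\|_2=T^{-k/(2k+1)+o(1)}$, which is far above
$\rho_T(r)$. Yet the power of (i) against it tends to $\varepsilon$.

\section{Unknown intensity}

Suppose now that under both hypotheses $S$ is only known to lie in an interval
$[S_1,S_2]$, where $0<S_1<S_2$. Fix $M_0\in(0,1)$ and $\gamma_0<1$, and let
$1\le N\le T^{\gamma_0}$. Bounded $N$ is now allowed. Under conditions
\eqref{cond} we test
\begin{eqnarray*}
&&{\mathscr H}_0:\qquad S\in[S_1,S_2],\quad g=0,\\
&&{\mathscr H}_1:\qquad S\in[S_1,S_2],\quad g\in\GG(\rho),\quad\|g\|_1\le M_0 .
\end{eqnarray*}
A small mass can no longer be read from the number of events, and has to be
found from pairs of events. For a range $D\le T/L^3$ and an interval of lags
$V\subset(0,D]$, put
$$
U(V,a)=\int_{J_1}\bigl(H_{\chi_V}(t)-a|V|\bigr)\,[{\rm d}X_t-a\dd t].
$$
The test $\tilde\phi_T$ rejects ${\mathscr H}_0$ if
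$$
U(V,X_T/T)>L^3\sqrt{T|V|}
$$
for some such range, where $V$ is either $(0,D]$ or a cell of any scale. Let
$$
\tilde\rho_T=(N/T)^{\alpha_1/2}\;T^{-\alpha_2/2}.
$$

\begin{theorem}\label{T2}
The size of $\tilde\phi_T$ tends to zero uniformly in $S$. If
$\rho\ge\tilde\rho_T\ln^3T$, its power tends to one uniformly over
${\mathscr H}_1$. If $\rho\le\tilde\rho_T\ln^{-4}T$, then every test whose size
is at most $\varepsilon+o(1)$ uniformly in $S$ has minimal power at most
$\varepsilon+o(1)$.
\end{theorem}

\proof Let $\mu$ be the true rate and $d=X_T/T-\mu$. The difference
$U(V,X_T/T)-U(V,\mu)$ equals
$$
d^2|V||J_1|-d\,|V|\int_{J_1}[{\rm d}X_t-\mu\dd t]
-d\int|J_1\cap(t+V)|\,[{\rm d}X_t-\mu\dd t].
$$
By Lemma~\ref{L1} it is w.o.p.\ $O(L^4|V|)=o(L^3\sqrt{T|V|})$. So we may work
with $U(V,\mu)$.

Put $\Psi=\sum_{i\ge1}g^{*i}$. The covariance density of $X$ at lag $t>0$ is
$$
\Gamma(t)=\mu\,\Psi(t)+\mu\int\Psi(v)\Psi(t+v)\dd v
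$$
(Hawkes (1971)). By \eqref{sup} we have $\mu g\le\Gamma\le C$. Hence
$$
\Ex\,U(V,\mu)=|J_1|\int_V\Gamma\ge cT\int_Vg .
$$

To bound the variance we use the Poincar\'e inequality for the Poisson process
of clusters (Last and Penrose (2018), Chapter~18). It says that the variance is
at most the mean square change caused by adding one cluster, integrated over
the intensity measure of clusters. The change has two parts.

First, each added event contributes a centered linear statistic of $X$. This
statistic vanishes unless the event lies in $[0,T]$, and its variance is at
most $C|V|$ by Lemma~\ref{L1}. These terms contribute at most
$CT|V|\,\Ex|{\cal C}|^2$.

Second, there are pairs inside the added cluster. Let $P\le|{\cal C}|^2$ be the
number of pairs of ${\cal C}$ with lag in $V$. These terms contribute at most
$CT\,\Ex P^2$. Since $S\,\Ex P=\int_V\Gamma$,
$$
\Ex P^2\le L^4\,\Ex P+\Ex\bigl[|{\cal C}|^4\chi_{\{|{\cal C}|>L^2\}}\bigr]\le CL^4|V| .
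$$
Thus
\begin{equation}\label{var}
{\rm Var}\;U(V,\mu)\le CL^4\,T|V| .
\end{equation}

Under ${\mathscr H}_0$ the mean is zero. By \eqref{var} and Chebyshev's
inequality, the $O(L)$ intervals $(0,D]$ cause rejection with total probability
$O(1/L)$. For a cell $V$ in a window $I$, with $Q$ computed at the true $S$,
$$
|U(V,S)|\le S\sqrt{Th}\;Q(I)+Sh\,\Bigl|\int_{J_1}[{\rm d}X_t-S\dd t]\Bigr| .
$$
By \eqref{tail} and Lemma~\ref{L1} this is $O(L^2\sqrt{Th})$ for all cells
simultaneously, with probability tending to one. So the size tends to zero.

For the power take $D\in[2N,4N)$ and $E=C_1L^3/\sqrt T$ with $C_1$ large. If
$\int_Vg>E\sqrt{|V|}$ for one of the intervals used by the test, then by
\eqref{var} it rejects with probability $1-O(L^{-2})$. Otherwise
Lemma~\ref{L4} applies with $M=E\sqrt D$ and $C_0=1$. Indeed, in this case
$T^{-\sigma}\le h_*\le T^{-c}$, so the required scale is among those tested.
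Since $\alpha_1+\alpha_2<1$, the bound \eqref{loc} gives
$$
\|g^{(j)}\|_p\le CL^{3(\alpha_1+\alpha_2)}\tilde\rho_T<L^3\tilde\rho_T ,
$$
and such a kernel is not in the alternative.

For the last assertion fix any $\psi$ and solve \eqref{Ahm} with
$$
M=L^{-4}\sqrt{N/T},\qquad E=T^{-1/2},\qquad R'=R/2 .
$$
Then $\theta=1$, $T^{-\sigma-o(1)}\le h\le T^{-c}$, $A\le T^{-c}$, and $m$ is
of order $L^{-4}\sqrt n\to\infty$. By \eqref{norm}, with probability tending to
one $\|g_\xi^{(j)}\|_p\ge cL^{-4\alpha_1}\tilde\rho_T\ge\rho$. Use the second
rule with $\mu=S_2$. Then $b_\xi=0$, and $(S_\xi,g_\xi)$ belongs to
${\mathscr H}_1$ with probability tending to one. Lemma~\ref{L5} with $s=1$
gives
$$
{\rm KL}(\bar\Pb\,|\,\Pi_{S_2})\le CL^6m^2/n+o(1)\longrightarrow0 .
$$
The law $\Pi_{S_2}$ belongs to ${\mathscr H}_0$, so Pinsker's inequality
completes the proof. \qed

\noindent{\it Remark 2.} Comparison with \eqref{rho} shows that not knowing the
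single number $S$ multiplies the separation radius by $N^{\alpha_1/2}$, up to
logarithms. For $p=q=2$ and $j=0$ this factor is $N^{k/(4k+1)}$.

\section{Discussions}

For known intensity and long supports, Theorem~\ref{T1} gives the exact
asymptotic solution for smooth alternatives. The formal limit $j=0$, $p=1$
gives $\alpha_1=1$, $\alpha_2=\alpha_3=0$ and $\rho_T(r)=r/\sqrt T$, which is
the boundary found by Dachian and Kutoyants.

Theorem~\ref{T2} leaves a logarithmic gap, and we do not obtain the exact
constant for bounded $N$. In these cases we expect each least favorable bump to
carry a bounded amount of information, and the logarithmic loss in
Lemma~\ref{L5} then matters. The thresholds of our tests were chosen to
simplify the proofs. For moderate $T$ they should be calibrated by simulation
under the Poisson hypothesis.

\section*{References}
\begingroup\small\parindent0pt\parskip3pt

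Br\'emaud, P. (1981). {\sl Point Processes and Queues}. Springer.

Br\'emaud, P. and Massouli\'e, L. (1996). Stability of nonlinear Hawkes
processes. {\sl Ann. Probab.} {\bf24}, 1563--1588.

Carlen, E. A. and Loss, M. (1993). Sharp constant in Nash's inequality.
{\sl Internat. Math. Res. Notices}, no.~7, 213--215.

Cox, D. R. (1975). A note on data-splitting for the evaluation of significance
levels. {\sl Biometrika} {\bf62}, 441--444.

Cox, D. R. and Lewis, P. A. W. (1966). {\sl The Statistical Analysis of Series
of Events}. Methuen.

Dachian, S. and Kutoyants, Yu. A. (2006). Hypotheses testing: Poisson versus
self-exciting. {\sl Scand. J. Statist.} {\bf33}, 391--408. arXiv:0903.4636.

Davies, R. B. (1977). Testing the hypothesis that a point process is Poisson.
{\sl Adv. Appl. Probab.} {\bf9}, 724--746.

Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse
heterogeneous mixtures. {\sl Ann. Statist.} {\bf32}, 962--994.

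Duncan, T. E. (1970). On the calculation of mutual information. {\sl SIAM J.
Appl. Math.} {\bf19}, 215--220.

Duverger, M. and Rousseau, J. (2026). The Bernstein--von Mises theorem and
efficiency for semiparametric inference in multivariate Hawkes processes.
arXiv:2603.23655.

Ermakov, M. S. (1990). Minimax detection of a signal in a Gaussian white noise.
{\sl Theory Probab. Appl.} {\bf35}, 667--679.

Fromont, M., Laurent, B. and Reynaud-Bouret, P. (2011). Adaptive tests of
homogeneity for a Poisson process. {\sl Ann. Inst. H. Poincar\'e Probab.
Statist.} {\bf47}, 176--213.

Gayraud, G. and Ingster, Yu. (2012). Detection of sparse additive functions.
{\sl Electron. J. Statist.} {\bf6}, 1409--1448.

Hawkes, A. G. (1971). Spectra of some self-exciting and mutually exciting point
processes. {\sl Biometrika} {\bf58}, 83--90.

Hawkes, A. G. and Oakes, D. (1974). A cluster process representation of a
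self-exciting process. {\sl J. Appl. Probab.} {\bf11}, 493--503.

Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to
infinitely divisible distributions. {\sl Math. Methods Statist.} {\bf6}, 47--69.

Ingster, Yu. I. and Kutoyants, Yu. A. (2007). Nonparametric hypothesis testing
for intensity of the Poisson process. {\sl Math. Methods Statist.} {\bf16},
217--245.

Ingster, Yu. I. and Suslina, I. A. (2003). {\sl Nonparametric Goodness-of-Fit
Testing Under Gaussian Models}. Springer.

Kling, J. C. F. and Vetter, M. (2024). On goodness-of-fit testing for
self-exciting point processes. arXiv:2407.09130.

Last, G. and Penrose, M. (2018). {\sl Lectures on the Poisson Process}.
Cambridge University Press.

Lotz, A. (2024). A sparsity test for multivariate Hawkes processes.
arXiv:2405.08640.

McDiarmid, C. (1989). On the method of bounded differences. In {\sl Surveys in
Combinatorics}, 148--188. Cambridge University Press.

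Nirenberg, L. (1959). On elliptic partial differential equations. {\sl Ann.
Scuola Norm. Sup. Pisa} {\bf13}, 115--162.

Reynaud-Bouret, P. and Schbath, S. (2010). Adaptive estimation for Hawkes
processes; application to genome analysis. {\sl Ann. Statist.} {\bf38},
2781--2822.

Sansonnet, L. and Tuleau-Malot, C. (2015). A model of Poissonian interactions
and detection of dependence. {\sl Stat. Comput.} {\bf25}, 449--470.

Spokoiny, V. G. (1996). Adaptive hypothesis testing using wavelets. {\sl Ann.
Statist.} {\bf24}, 2477--2498.

\endgroup
\end{document}
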